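# Full Implementation by Side Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to remove the unwanted equilibria of a truthful mechanism without changing its messages or its allocation rule. Agents are risk-neutral and have independent private values, with densities on compact convex type spaces. We construct a smooth zero-sum side bet, settled against one sample per agent, that can be attached to any strategy-proof mechanism. At any positive stake, however small, every Bayes–Nash equilibrium and every coarse correlated equilibrium (with type-independent correlation) yields exactly the truthful expected welfare and revenue. In particular, the VCG mechanism becomes efficient in all these equilibria. The bet depends on neither the mechanism nor the prior.

## 1 Introduction

Making honesty an equilibrium solves only half of an incentive problem, because the participants may play another equilibrium. Lambert and Shoham [1] solved the other half for surveys of real-valued opinions. Their respondents play a zero-sum game, scored against a trusted opinion, and in every Nash equilibrium the reports follow the population distribution. But these respondents care only about their pay, and in equilibrium they are indifferent among all reports. One might expect such incentives to be useless once the reports decide something that the agents care about. In this paper, we show that incentives of this kind are enough to eliminate the bad equilibria of auctions and public decisions.

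Such equilibria are common. In a second-price auction, one bidder may always bid the maximum while the others bid zero, and there are many other equilibria [2]. No-regret learners need not reach the truthful outcome [3]. Saijo et al. [4] show that many standard rules cannot be implemented in dominant strategies and in Nash equilibrium at once.

The classical remedy is to enlarge the message space [5–7]. However, the general constructions often rely on devices, such as integer games, that destroy an equilibrium by leaving some agent without a best response [8]. A second remedy is to implement the rule only approximately [9]. For one-dimensional types, Escudé and Sinander [10] make honesty strictly dominant by slightly distorting the allocation.

The work closest to ours keeps the messages and the allocation, and changes only the payments. Ollár and Penta [11, 12] use moment conditions on beliefs to weaken strategic externalities. They obtain uniqueness in the strong sense of rationalizability and allow interdependent values, but they need one-dimensional types and differentiable allocation rules. Whitmeyer [13] makes honesty the unique Bayes–Nash equilibrium of any strictly Bayesian incentive compatible mechanism with finitely many types, independent private values and a known prior. Neither result covers the Vickrey–Clarke–Groves (VCG) mechanism for a combinatorial auction with a continuum of values. There types are multidimensional, the allocation is discontinuous, and incentives need not be strict.

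Our main result, Theorem 2, covers every strategy-proof mechanism for two or more risk-neutral agents whose private values are independent and have densities on compact convex sets. The designer draws one sample from each agent's distribution and adds a fixed zero-sum bet with stake $\varepsilon>0$. For every $\varepsilon$:

- Honesty remains an equilibrium, and no lie ever gains more than $\varepsilon$.
- In every coarse correlated equilibrium, each agent's type, allocation and payment (apart from the bet) have exactly their truthful joint distribution. Her bet has mean zero.
- If the allocation rule is non-bossy, every correlated or Bayes–Nash equilibrium selects the truthful allocation with probability one.

Here the agents may correlate their reports through any device that is independent of the types and the samples.

We show that, in general, neither the sample nor the slight loss of dominance can be avoided. Under a continuity condition that VCG satisfies, approximate equilibria give approximately the truthful outcome. We also prove three extensions. The first achieves exact budget balance for non-bossy rules and at least three agents. The second allows scalar types that are correlated through an unknown population with bounded density. The third uses large stakes to treat smooth Bayesian mechanisms in which lies have a quadratic cost.

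Several ingredients are borrowed. Controlling the distribution of reports by a zero-sum game and a trusted sample is the idea of [1]. Series of products of centered moments were used by Glicksberg and Gross to build games with prescribed solutions (see [14]). Jackson and Sonnenschein [15] enforce a known distribution of reports by quotas over many decisions. Summing equilibrium conditions is standard for zero-sum network games [16], the low cost of small lies is a form of the envelope theorem [17], and single-sample design is studied in [18]. Our contribution is to combine these into an exact result at arbitrarily small stakes.

Section 2 sets up the model and Section 3 constructs the bet. Section 4 attaches it to mechanisms and contains the main results. Section 5 lists limitations and open questions.

## 2 Model

There are $n\ge2$ agents. Agent $i$ has a type $\theta_i$ in a compact convex set $\Theta_i\subseteq[0,1]^{d_i}$ with nonempty interior. Let $\Theta=\prod_i\Theta_i$ and $d=\sum_i d_i$. Except in Theorem 6, types are independent, and the law $F_i$ of $\theta_i$ has a density $f_i$. We do not require full support. Let $F=\prod_iF_i$.

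A mechanism $M=(q,t)$ consists of Borel allocations $q_i:\Theta\to[0,1]^{d_i}$ and bounded Borel payments $t_i:\Theta\to\mathbb R$. When the reports are $r$, agent $i$ has utility
$$u_i(\theta_i;r)=\langle\theta_i,q_i(r)\rangle-t_i(r).$$
For example, $\theta_i$ may list her values for finitely many bundles or public alternatives, and $q_i$ their probabilities. Her interim allocation and payment against honest opponents are $Q_i(x)=\mathbb E\,q_i(x,\theta_{-i})$ and $T_i(x)=\mathbb E\,t_i(x,\theta_{-i})$.

A *bet* is a function $B(r,z)\in[-1,1]^n$ whose coordinates sum to zero. The game $M+\varepsilon B$ runs as follows.

**Step 1.** The designer privately obtains a sample $z=(z_1,\dots,z_n)\sim F$, independent of the types.

**Step 2.** Each agent $i$ submits a report $r_i\in\Theta_i$.

**Step 3.** The designer carries out $M$ on $r$, and agent $i$ receives an additional $\varepsilon B_i(r,z)$.

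The designer needs no other knowledge of $F$. Agents maximize their expected payoffs.

A *play* consists of signals $s=(s_1,\dots,s_n)$ in standard Borel spaces, independent of $(\theta,z)$, and reports $r_i=\sigma_i(\theta_i,s_i)$. In any play, $\theta_i$ is therefore independent of $(s,r_{-i},z)$. A play is a *$\delta$-coarse equilibrium* if no agent gains more than $\delta$ in expectation by reporting a Borel function $\tau(\theta_i)$ instead. When $\delta=0$ we call it a *coarse equilibrium*; this is the Bayesian coarse correlated equilibrium of [19]. It is a *correlated equilibrium* if no function $\tau(\theta_i,s_i)$ is profitable. It is a *Nash equilibrium* if in addition the signals are independent, which gives the usual mixed Bayes–Nash equilibria.

We use two properties of mechanisms.

**Strategy-proofness.** For all $i$, $\theta_i$ and $r$, we have $u_i(\theta_i;\theta_i,r_{-i})\ge u_i(\theta_i;r)$.

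**Non-bossiness** (after [20]). If $q_i(x,r_{-i})=q_i(x',r_{-i})$, then $q(x,r_{-i})=q(x',r_{-i})$. This places no restriction on payments.

VCG over a finite set of allocations, with ties broken in a fixed order, has both properties. Indeed, if two reports of agent $i$ lead to allocations with the same $i$-th component, these allocations give the others the same reported welfare. They are then tied at both profiles, so they coincide.

The designer's goal is expressed by two properties of plays.

**Faithfulness.** For every $i$, the triple $(\theta_i,q_i(r),t_i(r))$ has the same law as $(\theta_i,q_i(\theta),t_i(\theta))$, and $\mathbb E B_i=0$.

**Exactness.** With probability one, $q(r)=q(\theta)$.

A faithful play has the same expected welfare, revenue and utilities as honest play of $M$.

## 3 Designing the bet

We need a bet that is harmless to an honest agent, and that exposes any distortion of the others' report distribution to an agent who changes her own report only slightly.

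### 3.1 Description of the bet

Assign the integers $m=1,2,\dots$ to the pairs of agents in periodic order. Let $w^m=(w_1^m,\dots,w_n^m)\in(0,1)^d$, with $w^m_i\in(0,1)^{d_i}$, be the vector of fractional parts of $m(\sqrt2,\sqrt3,\sqrt5,\dots)$, using the first $d$ primes. For each $i$, the vectors $w_i^m$ are distinct. By Kronecker's theorem, the $w^m$ assigned to any given pair are dense in $[0,1]^d$.

Put $\phi_k^m(x)=\exp(-\langle w_k^m,x\rangle)$. If $m$ is assigned to the pair $i<j$, let
$$b^m(r,z)=\big(\phi_i^m(r_i)-\phi_i^m(z_i)\big)\big(\phi_j^m(r_j)-\phi_j^m(z_j)\big)\prod_{k\ne i,j}\phi_k^m(r_k),$$
and set $\eta_i^m=1$, $\eta_j^m=-1$, and $\eta_k^m=0$ for all other $k$. The *universal bet* is
$$B_i(r,z)=\sum_{m\ge1}2^{-m}\eta_i^m\,b^m(r,z).$$
The designer obtains the same expected payoffs by drawing one index $m$ with probability $2^{-m}$, after the reports are in, and having $j$ pay $b^m$ to $i$.

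Fix an agent $i$. For a law $H$ on $\Theta_{-i}$, let $p^H(x)$ be the expectation of $B_i$ when she reports $x$ and the other reports have law $H$. Write $\bar\phi_k^m=\int\phi_k^m\,dF_k$. For $m$ assigned to a pair $\{i,j\}$, define
$$g_m(y)=\big(\phi_j^m(y_j)-\bar\phi_j^m\big)\prod_{k\neq i,j}\phi_k^m(y_k),$$
and let $g_m=0$ for all other $m$. Then
$$p^H(x)=\sum_m c_m\big(\phi_i^m(x)-\bar\phi_i^m\big),\qquad c_m=2^{-m}\eta_i^m\int g_m\,dH. \tag{1}$$
Let $e$ be the first coordinate vector of $\mathbb R^{d_i}$, and let $\partial$ be the derivative along $e$. Since $|c_m|\le2^{-m}$, we have $|\partial^2p^H|\le1$ on $\Theta_i$.

**Lemma 1.** *Let $A\subseteq\Theta_i$ have positive Lebesgue measure, and let $|c_m^\nu|\le2^{-m}$ for all $m,\nu$. If $\int_A|\sum_mc_m^\nu\,\partial\phi_i^m|\,dx\to0$ as $\nu\to\infty$, then $c^\nu_m\to0$ for every $m$.*

*Proof.* The coefficient sequences lie in a set that is compact for coordinatewise convergence. Let $c$ be a limit point. By dominated convergence, the function
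$$x\mapsto\sum_m c_m\langle w_i^m,e\rangle\exp(-\langle w_i^m,x\rangle)$$
vanishes almost everywhere on $A$. It is the Laplace transform of a finite signed measure with bounded support, so it is analytic. Its zero set has positive measure, so it vanishes identically and the signed measure is zero. The atoms $w_i^m$ are distinct and $\langle w_i^m,e\rangle>0$. Hence $c=0$. ∎

**Theorem 1.** *The universal bet has the following properties, for each agent $i$.*

1. *It is a bet, it is analytic, and a change of $r_i$ changes $B_i$ by at most $1$.*
2. *Honesty earns zero against anything: $\int p^H\,dF_i=0$ for all $H$.*
3. *If $H=F_{-i}$, then $p^H=0$ everywhere.*
4. *Let $A\subseteq\Theta_i$ have positive Lebesgue measure. If $\int_A|\partial p^{H_\nu}|\,dx\to0$, then $H_\nu\to F_{-i}$ weakly. In particular, $\int_A|\partial p^H|\,dx=0$ implies $H=F_{-i}$.*

*Proof.* Item 1 holds because $0<\phi_k^m\le1$ on $\Theta_k$, because $\sum_k\eta_k^m=0$, and because the series converges uniformly on bounded complex sets. Items 2 and 3 follow from (1), as $\int g_m\,dF_{-i}=0$.

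For item 4, let $H$ be any weak limit point of $(H_\nu)$. Lemma 1 gives $\int g_m\,dH=0$ for all $m$. Fix $j\ne i$, and let $H_{-j}$ be the marginal of $H$ on the coordinates other than $j$. The Laplace transform of $H-F_j\otimes H_{-j}$ vanishes at $w^m_{-i}$ for every $m$ assigned to $\{i,j\}$. These points are dense in a cube, so $H=F_j\otimes H_{-j}$. This holds for every $j\neq i$, and therefore $H=F_{-i}$. Since $\Theta_{-i}$ is compact, the whole sequence converges. ∎

### 3.2 Economic interpretation

Think of bidders who take part in an auction and, with the same bids, in a penny wager among themselves. Could the wager sustain dishonest bidding? An honest bidder breaks even on the wager and does as well as possible in the auction. So in equilibrium nobody accepts an expected loss on the wager. As the wager is zero-sum, nobody makes an expected gain either. Honesty is therefore a best response in every equilibrium, even one in which nobody is honest.

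Now suppose that the other bids have the wrong distribution. By item 4, a bidder's expected wager has a nonzero slope in her own bid. Moving away from the truth by $h$ earns an amount of order $\varepsilon h$, and costs only order $h^2$ in the auction. For small $h$ this beats honesty, which is a contradiction. So the bids have the right distribution, and each bidder faces the competition that honest opponents would provide.

## 4 Mechanisms with side bets

### 4.1 Strategy-proof mechanisms

We now turn this argument into our main result.

**Theorem 2.** *Let the types be independent with densities, let $M$ be strategy-proof, and let $B$ be the universal bet. For every $\varepsilon>0$, the game $M+\varepsilon B$ has the following properties.*

1. *Honesty is a Nash equilibrium, in which the bet of every type has mean zero. Whatever the other reports and the sample, a lie gains at most $\varepsilon$.*
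2. *Every coarse equilibrium is faithful.*
3. *In every correlated equilibrium, $r\sim F$. If $M$ is non-bossy, the equilibrium is exact. If every $Q_i$ is one-to-one, then $r=\theta$ almost surely.*

The proof uses two lemmas. The first bounds the cost of small lies.

**Lemma 2.** *Let $Q:\Theta_i\to[0,1]^{d_i}$ and $T:\Theta_i\to\mathbb R$ be Borel. Suppose that*
$$\ell(x,x')=\langle x,Q(x)-Q(x')\rangle-T(x)+T(x')\ge0$$
*for all $x,x'$. Then $\int\ell(x,x+he)\,dx\le h^2$ for every real $h$, where the integral is over those $x$ with $x,x+he\in\Theta_i$.*

*Proof.* Let $\psi=\langle Q,e\rangle$. Then
$$0\le\ell(x,x+he)\le\ell(x,x+he)+\ell(x+he,x)=h\big(\psi(x+he)-\psi(x)\big).$$
A line parallel to $e$ meets $\Theta_i$ in a segment. Along it, the integral of $\psi(x+he)-\psi(x)$ is either empty or the difference of two integrals of $\psi$ over intervals of length $|h|$. Since $0\le\psi\le1$, the line contributes at most $h^2$. The projection of $\Theta_i$ on the other coordinates has volume at most one. ∎

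The second lemma describes lies that cost nothing. In a given play, let
$$L_i=\mathbb E\big[u_i(\theta_i;\theta_i,r_{-i})-u_i(\theta_i;r)\big]$$
be what agent $i$ loses in $M$ by not being honest.

**Lemma 3.** *Let $M$ be strategy-proof, and consider a play with $L_i=0$ for all $i$.*

*(a) Almost surely, $q_i(r)=q_i(\theta_i,r_{-i})$ and $t_i(r)=t_i(\theta_i,r_{-i})$.*

*(b) Suppose also that $M$ is non-bossy, that $r_{-i}$ is independent of $(\theta_i,r_i)$ for every $i$, and that $r_i\sim F_i$ for $i<n$. Then the play is exact.*

*Proof.* (a) For each $y\in\Theta_{-i}$, the function $V_y(x)=u_i(x;x,y)=\max_{x'}u_i(x;x',y)$ is convex. If $x'$ attains the maximum, then $q_i(x',y)$ is a subgradient of $V_y$ at $x$. Since $L_i=0$, both $r_i$ and $\theta_i$ almost surely attain the maximum for $x=\theta_i$ and $y=r_{-i}$. The type $\theta_i$ has a density and is independent of $r_{-i}$, so it is almost surely an interior point at which $V_{r_{-i}}$ is differentiable. The two allocations then coincide. As the utilities are equal, so are the payments.

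(b) The hypotheses make the reports mutually independent. Let $y=(\theta_{<i},r_{>i})$. The types $\theta_{<i}$ are independent of $(\theta_i,r_i,r_{>i})$. Hence $(\theta_i,r_i,y)$ has the same law as $(\theta_i,r_i,r_{-i})$. By (a), $q_i(r_i,y)=q_i(\theta_i,y)$ almost surely, and non-bossiness gives $q(r_i,y)=q(\theta_i,y)$. Chaining these equalities for $i=1,\dots,n$ gives $q(r)=q(\theta)$. ∎

*Proof of Theorem 2.* Item 1 follows from items 1 and 3 of Theorem 1.

*Item 2.* We consider a $\delta$-coarse equilibrium, since the estimates will be needed again. We first show that honesty is nearly a best response, and then examine small deviations from it.

By item 2 of Theorem 1, the payoff of agent $i$ exceeds what she would get by switching to honesty by
$$X_i=\varepsilon\,\mathbb EB_i-L_i.$$
The equilibrium condition gives $X_i\ge-\delta$. The bet is zero-sum and $M$ is strategy-proof, so $\sum_iX_i=-\sum_iL_i\le0$. Therefore
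$$0\le L_i\le n\delta,\qquad -\delta\le X_i\le(n-1)\delta. \tag{2}$$
In particular, no deviation of agent $i$ beats honesty by more than $n\delta$.

Choose $\rho>0$ and a compact set $A$ of positive measure in the interior of $\Theta_i$, such that $\rho\le f_i\le1/\rho$ on $A$. Let $h>0$ be small enough that $A\pm he\subseteq\Theta_i$. Let $H$ be the law of $r_{-i}$, and consider the deviation
$$\tau(x)=\begin{cases}x+h\,\operatorname{sgn}\big(\partial p^H(x)\big)\,e&\text{if }x\in A,\\ x&\text{otherwise.}\end{cases} \tag{3}$$
For $x\in A$, Taylor's formula gives $p^H(\tau(x))-p^H(x)\ge h|\partial p^H(x)|-h^2/2$. Apply Lemma 2, with steps $h$ and $-h$, to the allocation and payment of agent $i$ averaged over $H$. It shows that $\tau$ loses at most $2h^2/\rho$ in $M$ relative to honesty. Hence
$$\varepsilon\rho h\int_A|\partial p^H|\,dx\le n\delta+\Big(\frac\varepsilon2+\frac2\rho\Big)h^2. \tag{4}$$

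Now take $\delta=0$, divide by $h$, and let $h\to0$. Item 4 of Theorem 1 gives $H=F_{-i}$, so $(\theta_i,r_{-i})\sim F$. By (2), $L_i=0$ and $\mathbb EB_i=0$ for every $i$. Faithfulness follows from Lemma 3(a).

*Item 3.* A correlated equilibrium is a coarse equilibrium, so $X_i=L_i=0$. Agent $i$ may now use (3) with $H$ replaced by the conditional law $H(s_i)$ of $r_{-i}$ given $s_i$. The same computation, averaged over $s_i$, gives
$$\mathbb E\int_A|\partial p^{H(s_i)}|\,dx=0.$$
Thus $H(s_i)=F_{-i}$ almost surely. So $r_{-i}$ has law $F_{-i}$ and is independent of $(\theta_i,s_i)$, and hence of $(\theta_i,r_i)$. As this holds for every agent, $r\sim F$.

If $M$ is non-bossy, Lemma 3(b) gives exactness. Finally, conditioning Lemma 3(a) on $(\theta_i,r_i)$ gives $Q_i(r_i)=Q_i(\theta_i)$ almost surely, which proves the last claim. ∎

**Corollary 1.** *Let the types be independent with densities, and let $M$ be VCG over a finite set of allocations. For every $\varepsilon>0$, every coarse equilibrium of $M+\varepsilon B$ maximizes welfare with probability one and yields the truthful expected revenue.*

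*Proof.* Realized welfare never exceeds the optimum, and by faithfulness the two have the same mean. Faithfulness also gives the revenue claim. ∎

Thus the price of anarchy is exactly one, with no restriction on overbidding and no exclusion of dominated strategies. Theorem 2 uses a sample and gives up exact dominance. Both concessions are necessary, already for a public project.

**Theorem 3.** *Let $n\ge3$ and $\Theta_i=[0,1]$. Let $q_i(r)=1$ if $\sum_jr_j\ge n/2$, and $q_i(r)=0$ otherwise. Suppose that the payments either use no sample and make honesty a Nash equilibrium for every product prior with densities, or are bounded and strategy-proof for every value of the sample. Then under the uniform prior there is a Nash equilibrium in which the project is never built.*

*Proof.* In the second case, averaging over the uniform sample gives strategy-proof payments that use no sample. So it suffices to treat the first case.

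Let $G$ be uniform on $[0,1/(4n)]$. If the other reports are independent draws from $G$, no report of agent $i$ builds the project. Let $T(x)$ be her expected payment when she reports $x$ against them. Honesty is an equilibrium when her type is uniform on $[0,1]$ and the other types have law $G$. Hence $T(x)=\inf T$ for almost every $x$. It follows that, under the uniform prior, the reports $r_j=\theta_j/(4n)$ are mutual best responses. ∎

The next theorem shows that the bad equilibria do not survive as arbitrarily good approximate equilibria. Its continuity hypothesis holds for VCG. The proof is in the appendix.

**Theorem 4.** *In the setting of Theorem 2, suppose that for every $i$ and $x$, the function $y\mapsto u_i(x;x,y)$ is continuous $F_{-i}$-almost everywhere. Fix $\varepsilon>0$. Along any sequence of $\delta$-coarse equilibria with $\delta\to0$,*
$$\mathbb E[q_i(r)\mid\theta_i]\to Q_i(\theta_i)\quad\text{and}\quad\mathbb E[t_i(r)\mid\theta_i]\to T_i(\theta_i)\quad\text{in }L^1.$$
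*Hence expected welfare and revenue converge to their truthful values.*

For instance, suppose that the game is repeated with fresh types and samples, and that each agent's expected average regret against every fixed reporting function is at most $\delta$. A uniformly chosen round is then a $\delta$-coarse equilibrium. So in VCG with the bet, vanishing regret brings expected average welfare to the optimum.

### 4.2 Extensions

The bet is budget-balanced, but the underlying mechanism need not be. The expected externality mechanism [21] balances the budget and makes honesty one equilibrium. A sample-based rebate in the same spirit, combined with the bet, controls all Nash equilibria. As in [21], we impose no participation constraint.

**Theorem 5.** *Let $n\ge3$, and let $M$ be strategy-proof and non-bossy. There are payments $\hat t(r,z)$, not depending on $F$, that always sum to zero and have the following property. For independent types with densities, honesty is a Nash equilibrium of $(q,\hat t)$ and every Nash equilibrium is exact.*

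*Proof.* Let $R=\sum_it_i$, fix $\varepsilon>0$, and let $B'$ be the universal bet among agents $1,\dots,n-1$. Each agent pays $t_i(r)$, and each $i<n$ receives $\varepsilon B'_i$. In addition, agent $1$ receives $R(z_1,r_{-1})$ and agent $n$ receives $R(r)-R(z_1,r_{-1})$. The budget is balanced.

Fix a mixed strategy of agent $n$. Averaging $M$ over her report gives a strategy-proof mechanism $\bar M$ for the others. The rebate of agent $1$ does not depend on her report, so agents $1,\dots,n-1$ have the incentives of $\bar M+\varepsilon B'$. If the reports are independent and $r_1\sim F_1$, the rebate of agent $n$ has mean zero whatever she reports. She then has the incentives of $M$. Hence honesty is an equilibrium.

In any Nash equilibrium, Theorem 2 and (2), applied to $\bar M$, give $r_i\sim F_i$ and $L_i=0$ for $i<n$. By independence, these losses are the same in $M$ as in $\bar M$. Agent $n$ then has the incentives of $M$, so $L_n=0$. Lemma 3(b) completes the proof. ∎

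We next allow correlated types. In a *population model*, $\Theta_i=[0,1]$, and a state $\omega$ is drawn from a common prior that the designer does not know. Given $\omega$, the types and a single sample $z\in[0,1]$ are independent draws from a law $F_\omega$. The densities $f_\omega(x)$ are jointly measurable and bounded by a constant $K$. Each agent observes only her own type and may randomize privately. Here we use the bet
$$B_i^\circ(r,z)=\frac1{n-1}\sum_{j\ne i}\big[\operatorname{sgn}(r_j-r_i)+\operatorname{sgn}(r_i-z)+\operatorname{sgn}(z-r_j)\big].$$
Up to ties, this is the trusted-survey payment of Lambert and Shoham [1] with one trusted individual.

**Theorem 6.** *In any population model, let $M$ be strategy-proof and $\varepsilon>0$. Honesty is a Nash equilibrium of $M+\varepsilon B^\circ$. In every Nash equilibrium and for almost every $\omega$, the reports are independent draws from $F_\omega$ given $\omega$. The equilibrium is faithful, and it is exact if $M$ is non-bossy.*

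The reports thus match the realized population, although no participant need know what it is.

Finally, we drop strategy-proofness. Dishonest equilibria may then be strict, so we use the universal bet with a large stake. The result is a continuum counterpart of Whitmeyer's theorem [13].

**Theorem 7.** *Let the types be independent with densities, and let $q$ and $t$ be restrictions of $C^2$ functions on $\mathbb R^d$. Suppose that for some $\gamma>0$ and all $i,x,x'$,*
$$\ell_i(x,x'):=\mathbb E\big[u_i(x;x,\theta_{-i})-u_i(x;x',\theta_{-i})\big]\ge\gamma|x-x'|^2.$$
*Then there is a $\lambda_0$, depending on $M$ and $F$, such that for all $\lambda\ge\lambda_0$ honesty is the unique Nash equilibrium of $M+\lambda B$, up to null sets.*

Theorems 6 and 7 are proved in the appendix.

## 5 Conclusion

We have shown that a game for eliciting representative samples can also select equilibria. With independent private values that have densities, one sample per agent and an arbitrarily small bet make every coarse equilibrium of a strategy-proof mechanism faithful. The indifference that weakens the survey mechanism of [1] is useful here, because it lets the bet be added without disturbing honest play.

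Our results assume risk neutrality, a hidden sample, and no exchange of information about types before reporting. In Theorem 2, interim individual rationality is preserved, but ex post individual rationality is preserved only up to $\varepsilon$. Theorem 4 gives no rate of convergence, and we expect the universal bet to be slow in high dimension. It would be useful to know when a bet tailored to the mechanism achieves a polynomial rate. We also leave open whether Theorem 6 extends to multidimensional types or to general correlated priors.

## Proof of Theorem 4

*Proof.* Index the equilibria by $\nu$ and fix $i$. In (4), choose $h_\nu\to0$ with $\delta_\nu/h_\nu\to0$. Theorem 1 shows that the law $H_\nu$ of $r_{-i}$ converges weakly to $F_{-i}$. By the continuity hypothesis, for every $x$,
$$U_\nu(x):=\int u_i(x;x,y)\,dH_\nu(y)\ \longrightarrow\ U(x):=\langle x,Q_i(x)\rangle-T_i(x).$$
The function $U$ is convex, and $Q_i(x)$ is a subgradient of $U$ at $x$.

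Let $Q^\nu(x)$ and $T^\nu(x)$ be the expected allocation and payment of type $x$ in the $\nu$-th play, and put
$$\kappa_\nu(x)=U_\nu(x)-\langle x,Q^\nu(x)\rangle+T^\nu(x)\ge0.$$
By (2), $\mathbb E\kappa_\nu(\theta_i)=L_i\to0$. So every subsequence has a further subsequence along which $\kappa_\nu\to0$, $F_i$-almost everywhere. Strategy-proofness gives, for all $x'$,
$$U_\nu(x')\ge\langle x',Q^\nu(x)\rangle-T^\nu(x)=U_\nu(x)-\kappa_\nu(x)+\langle x'-x,Q^\nu(x)\rangle.$$
Along the further subsequence, for $F_i$-almost every $x$, every limit point of $Q^\nu(x)$ is therefore a subgradient of $U$ at $x$. Since $U$ is differentiable almost everywhere, $Q^\nu(x)\to Q_i(x)$. The definition of $\kappa_\nu$ then gives $T^\nu(x)\to T_i(x)$. Bounded convergence yields convergence in $L^1$. As the first subsequence was arbitrary, the whole sequence converges. ∎

## Proof of Theorem 6

*Proof.* Each summand of $B^\circ_i$ lies in $[-1,1]$ and changes sign when any two of $r_i,r_j,z$ are exchanged. So $B^\circ$ is a bet. Conditionally on $\omega$ and on one of the two reports, the summand has mean zero if the other report is honest. It follows that honesty is an equilibrium, and that an honest agent's bet has mean zero against any strategies.

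Consider any Nash equilibrium. The derivation of (2) applies unchanged. Thus $L_i=0$, $\mathbb EB_i^\circ=0$, and honesty is a best response for every agent.

Fix $i$. Let $\sigma(\cdot\mid v)$ be the average, over $j\neq i$, of the law of agent $j$'s report when her type is $v$. Define
$$G_\omega=\int_0^1\sigma(\cdot\mid v)f_\omega(v)\,dv,\qquad\mu=\int_0^1\sigma(\cdot\mid v)\,dv,$$
so that $G_\omega\le K\mu$. Given $\omega$, the expected bet of a report $x$ equals $2F_\omega[0,x]-G_\omega[0,x]-G_\omega[0,x)$ plus a term that does not depend on $x$. Raising the report by $h$ therefore changes it by at least $2(F_\omega-G_\omega)[x,x+h]$.

Put
$$J_h(x)=\frac1h\,\mathbb E\big[f_\omega(x)\,(F_\omega-G_\omega)[x,x+h]\big].$$
Let the types $x\le1-h$ with $J_h(x)>0$ report $x+h$, and let all other types be honest. By Lemma 2, applied in each state, this loses at most $Kh^2$ in $M$. Since it cannot beat honesty,
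$$2\varepsilon\int_0^{1-h}\max(J_h,0)\,dx\le Kh. \tag{5}$$

Let $g_\omega(x)=\limsup_{k\to\infty}k\,G_\omega[x,x+1/k]$. This is a jointly measurable version of the density of the absolutely continuous part of $G_\omega$. Take $h=1/k$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $x$ we have
$$(F_\omega-G_\omega)[x,x+h]/h\to f_\omega(x)-g_\omega(x)\quad\text{for almost every }\omega.$$
These ratios are bounded in absolute value by $K+K\mu[x,x+h]/h$, which stays bounded for almost every $x$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square-integrable functions of $\omega$. Dominated convergence gives $J_h(x)\to\langle f(x),f(x)-g(x)\rangle$. Fatou's lemma and (5) now yield
$$\|f(x)\|^2\le\langle f(x),g(x)\rangle\quad\text{for almost every }x. \tag{6}$$
By the Cauchy–Schwarz inequality, $\|f(x)\|\le\|g(x)\|$ almost everywhere.

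For the reverse inequality, let $\chi_\omega(x)=g_\omega(x)/\|g(x)\|$ where $0<\|g(x)\|<\infty$, and $\chi_\omega(x)=0$ elsewhere. Then $\chi\ge0$ and $\|\chi(x)\|\le1$ for every $x$, so
$$\begin{aligned}\int\|g(x)\|\,dx&=\mathbb E\int\chi_\omega g_\omega\,dx\le\mathbb E\int\chi_\omega\,dG_\omega\\&=\iint\langle\chi(x),f(v)\rangle\,\sigma(dx\mid v)\,dv\le\int\|f(v)\|\,dv.\end{aligned}$$
Hence $\|f(x)\|=\|g(x)\|$ almost everywhere, and (6) gives $\|f(x)-g(x)\|^2\le0$. So for almost every $\omega$, the absolutely continuous part of $G_\omega$ is $F_\omega$. This part has mass one, and therefore $G_\omega=F_\omega$.

Let $G_{j,\omega}$ be the law of $r_j$ given $\omega$. We have shown that $\sum_{j\ne i}G_{j,\omega}=(n-1)F_\omega$ for every $i$. Summing over $i$ and subtracting gives $G_{i,\omega}=F_\omega$. Given $\omega$, the pairs $(\theta_i,r_i)$ are independent. The conditional losses are nonnegative with mean $L_i=0$, so they vanish for almost every $\omega$. Lemma 3, applied in each such state, gives faithfulness, and gives exactness when $M$ is non-bossy. ∎

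## Proof of Theorem 7

*Proof.* Honesty is an equilibrium by item 3 of Theorem 1. Suppose that, along a sequence $\lambda\to\infty$, there are Nash equilibria with $\beta^2:=\mathbb E|r-\theta|^2>0$. Note that $\beta\le\sqrt d$. Below, $C$ denotes constants that depend only on $M$ and $F$.

For a $C^1$ function $g$ on $\mathbb R^{d-d_i}$, put
$$\|g\|=\max_{\Theta_{-i}}|\nabla g|,\qquad\Lambda_i(g)=\frac1\beta\,\mathbb E\big[g(r_{-i})-g(\theta_{-i})\big].$$
Since $\Theta_{-i}$ is convex, $|\Lambda_i(g)|\le\|g\|$. Let $\mathcal G_i$ be the family of functions $y\mapsto\langle v,\nabla_{x'}u_i(x;x',y)\rangle$, with $x,x'\in\Theta_i$ and $|v|\le1$. Because $M$ is $C^2$, this family is compact for the seminorm $\|\cdot\|$. Let
$$\alpha=\max_i\sup_{g\in\mathcal G_i}|\Lambda_i(g)|\le C.$$
We show first that $\alpha\ge\gamma/n$, and then that $\alpha\to0$.

Integrate along the segment from $x$ to $x'$. This shows that the expected loss in $M$ of a type $x$ who reports $x'$ against $r_{-i}$ differs from $\ell_i(x,x')$ by at most $\alpha\beta|x-x'|$. In a Nash equilibrium $r_{-i}$ is independent of $(\theta_i,r_i)$, so $\sum_iL_i\ge(\gamma-n\alpha)\beta^2$. As before, $X_i=\lambda\mathbb EB_i-L_i\ge0$ and $\sum_iX_i=-\sum_iL_i$. Hence
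$$\alpha\ge\gamma/n\qquad\text{and}\qquad X_i\le C\beta^2. \tag{7}$$

Fix $i$, and let $H$ be the law of $r_{-i}$. The coefficients in (1) are $c_m=2^{-m}\eta_i^m\beta\Lambda_i(g_m)$, and $\|g_m\|\le\sqrt d$. Thus $|c_m|\le2^{-m}\sqrt d\,\beta$ and $|\partial^2p^H|\le\sqrt d\,\beta$. The deviation (3) cannot beat honesty by more than $X_i$. Applying Lemma 2 to $\ell_i$, we obtain
$$\lambda\rho h\int_A|\partial p^H|\,dx\le\frac{\lambda\sqrt d\,\beta h^2}{2}+\frac{2h^2}\rho+\alpha\beta h+C\beta^2.$$
Take $h=\kappa\beta$ for a small fixed $\kappa>0$. This gives
$$\frac1\beta\int_A|\partial p^H|\,dx\le C\kappa+\frac C{\kappa\lambda}.$$
As $\kappa$ can be arbitrarily small, the left side tends to zero. Lemma 1, applied to the coefficients $c_m/(\sqrt d\,\beta)$, shows that $\Lambda_i(g_m)\to0$ for every $m$.

Let $\mathcal N$ be the set of $C^1$ functions $g$ with $\Lambda_i(g)\to0$. It is a linear space that contains the constants and is closed for $\|\cdot\|$. For $w\in[0,1]^d$, put $\phi_k(y_k)=\exp(-\langle w_k,y_k\rangle)$ and $\bar\phi_k=\int\phi_k\,dF_k$. By the density of the $w^m$, the space $\mathcal N$ contains $(\phi_j-\bar\phi_j)\prod_{k\ne i,j}\phi_k$ for every $w$ and every $j\ne i$. With all indices different from $i$,
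$$\prod_k\phi_k-\prod_k\bar\phi_k=\sum_j\Big(\prod_{k<j}\bar\phi_k\Big)(\phi_j-\bar\phi_j)\prod_{k>j}\phi_k.$$
Each term on the right lies in $\mathcal N$, since it is a multiple of the function obtained by setting $w_k=0$ for $k<j$. So $\mathcal N$ contains every exponential $\exp(-\langle w_{-i},y\rangle)$. Taking difference quotients in $w$ at zero shows that it contains all polynomials. By density, it contains all $C^1$ functions.

The functionals $\Lambda_i$ are thus uniformly bounded and converge pointwise to zero. They converge uniformly on the compact family $\mathcal G_i$. Hence $\alpha\to0$, which contradicts (7). ∎
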